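# Limits of Weak Feature Correlation in Differential Privacy with Applications in Query Release

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated differential privacy (CorrDP) gives the budget $\epsilon/d$ to a change of features whose correlation with the sensitive features is $d$. Weak correlation produces budgets that can grow polynomially with the dimension, and the known instance-optimal lower bounds for approximate privacy do not cover such budgets. We determine how much accuracy they can buy, for every linear query and every correlation structure, once the sample size exceeds a constant multiple of the query dimension divided by $\epsilon$. Up to polylogarithmic factors in the error and in the budgets above one, the optimal error is the size of the smallest ellipsoid that meets a family of packing conditions. It is attained by Gaussian noise together with a rare decoy record. The lower bound rests on a covering theorem for arbitrary noise: if noise with identity covariance in $\mathbb R^K$ reveals at most $\kappa\ge1$ nats about a shift from a given set, then $\exp(O(\kappa\log^4K))$ balls of radius $O(\sqrt\kappa\log^4K)$ cover the set. As an application, for features in an $\ell_p$ ball with $1\le p\le2$, the optimal error scales as the $1/p$-th power of the correlation.

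## 1 Introduction

Differential privacy (DP, Dwork et al., 2006) protects all features of a record equally. Wang, Zhang and Cummings (2026) proposed CorrDP for records in which only some features are sensitive. A change of sensitive features keeps the budget $\epsilon$. Any other change receives the budget $\epsilon/d$, where $d$ is the total variation (TV) distance between the conditional laws of the sensitive features before and after the change. They adapted the Laplace mechanism and noisy gradient descent to this definition.

The gains are largest when the correlation is weak. Consider a medical record with one diagnosis and $m$ routine measurements. The main improvement of Wang et al. (their Corollary 3.10) asks for TV distances of order $1/m$, so a change of the measurements has a budget of order $\epsilon m$. Budgets of this size would rarely be chosen under DP, but under CorrDP they come from the data distribution.

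For linear queries and small budgets, correlated Gaussian noise is nearly optimal (Nikolov et al., 2013). For a large budget $\eta$ this is false. The Gaussian error decreases as $\eta^{-1/2}$, the Laplace error as $\eta^{-1}$, and the optimal error in one dimension as $e^{-\Omega(\eta)}$ (Geng and Viswanath, 2016). The lower bounds also break down, because they rely on hiding single bits, and a large budget allows any single bit to be revealed almost perfectly.

We therefore ask: (1) What is the least error with which a given linear query can be released under a given correlation structure? and (2) How quickly can this error decrease as the correlation weakens?

**Contributions.**

1. **A Lower Bound for Every Query:** We define an *entropic sensitivity* and prove that it bounds the error of every CorrDP mechanism from below, up to polylogarithmic factors (Theorem 3.1). The mechanism may be biased and its noise may depend on the data. For a $K$-dimensional query, $O(K/\epsilon)$ records suffice.
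2. **A Nearly Matching Mechanism:** Gaussian noise with a rare decoy attains the same quantity, up to polylogarithmic factors in the error and in the budgets above one (Theorem 2.4). This limits any further improvement of the CorrDP Laplace mechanism on linear queries.
3. **A Covering Theorem for Arbitrary Noise:** We bound the metric entropy of the shifts that a noise distribution can hide, using only its covariance (Theorem 3.3). This is the main technical step.
4. **Dependence on the TV Distance:** For the neighbors and distance of Wang et al. and weak correlation, only the largest TV distance $\tau$ matters. Every power of $\tau$ between $1/2$ and $1$ occurs as an optimal rate (Section 4).

### 1.1 Related work

**Pair-Dependent Budgets.** Metric and partial DP also assign a budget to each pair of records. Kamalaruban et al. (2020) and Ghazi et al. (2023) design mechanisms for linear queries in these models, without a matching lower bound for every query. Wang et al. (2026) give an upper bound for coordinatewise queries (their Theorem 2.10). Their lower bound concerns a worst-case loss in empirical risk minimization.

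**Geometry of Linear Queries.** Hardt and Talwar (2010) and Bhaskara et al. (2012) obtained nearly optimal mechanisms under pure DP. Nikolov et al. (2013) did so under approximate DP with small $\epsilon$. Closest to our work are Edmonds et al. (2020) and Nikolov and Tang (2024). They show, again for small $\epsilon$, that the covariance ellipsoid of private additive noise must contain a scaled copy of the domain. We show that for large budgets, a controlled number of its translates must cover the domain. Błasiok et al. (2019) use nets and packings of the domain to handle small databases. To our knowledge, our characterization is new even for standard approximate DP with one large budget.

**Worst-Case Noise and Lattices.** Among noises of given covariance, the Gaussian reveals least about a Gaussian input (Diggavi and Cover, 2001), but not about a binary input (Shamai and Verdú, 1992). Theorem 3.3 gives an approximate comparison for every input alphabet. For discrete Gaussian noise it becomes a bound on short lattice vectors, close to the reverse Minkowski theorem of Regev and Stephens-Davidowitz (2017); see also Letwin et al. (2026). Those results are sharper for lattices, while ours assumes no group structure. Like the proof of Regev and Stephens-Davidowitz, ours relies on Pisier's K-convexity argument (Pisier, 1989).

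## 2 Query release under CorrDP: setup and mechanisms

Let $\mathcal X$ be a finite set of records with a symmetric relation $\sim$. Each related pair has a symmetric distance $d(x,x')\in[0,1]$ and a *budget* $\eta(x,x')=\epsilon/d(x,x')$. Logarithms are natural unless marked, and $c,C$ denote positive absolute constants that may change from line to line.

**Definition 2.1** (CorrDP, Wang et al., 2026). A mechanism $\mathcal M$ on $\mathcal X^n$ is $(\epsilon,\delta)$-CorrDP if
$$\mathbb P(\mathcal M(\mathcal D)\in E)\le e^{\eta(x,x')}\,\mathbb P(\mathcal M(\mathcal D')\in E)+\delta \tag{1}$$
for all events $E$, whenever $\mathcal D'$ is obtained from $\mathcal D$ by replacing one entry $x$ with some $x'\sim x$. Pairs with $d=0$ are unconstrained.

We allow any $\sim$ and $d$. This covers changing all insensitive features at once, changing one at a time, and using distances other than TV.

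A *linear query* is $f(\mathcal D)=\sum_{i=1}^n f(x_i)$ with $f:\mathcal X\to\mathbb R^K$. Fix $q\in[2,\infty]$. The *error* of $\mathcal M$ is
$$\max_{\mathcal D\in\mathcal X^n}\big(\mathbb E\|\mathcal M(\mathcal D)-f(\mathcal D)\|_q^2\big)^{1/2},$$
and $\mathrm{opt}(f)$ is its infimum over all $(\epsilon,\delta)$-CorrDP mechanisms.

**Assumption 2.2** (Parameters). We have $0<\epsilon\le1$, $0<\delta\le1/n$, and $\|f(x)\|_q\le1$ for all $x$. Moreover, $n\ge C_0K/\epsilon$ for a sufficiently large absolute constant $C_0$.

The notation $\tilde O,\tilde\Theta$ hides powers of $\log(1/\delta)$, and hence of $\log n$ and $\log K$.

For a positive semidefinite matrix $\Sigma$, let $\sigma_q(\Sigma)=\|(\sqrt{\Sigma_{kk}})_{k\le K}\|_q$. If $\Sigma\succ0$, let $\|v\|_\Sigma=(v^\top\Sigma^{-1}v)^{1/2}$. Call a set *$r$-separated* if its pairwise distances exceed $r$. Let $\mathcal P_\Sigma(A,r)$ be the largest size of an $r$-separated subset of $A$ in the norm $\|\cdot\|_\Sigma$. Finally, let
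$$\mathcal N_b(x)=\{x\}\cup\{x'\sim x:\eta(x,x')\le b\}.$$

**Definition 2.3** (Entropic Sensitivity). For $\lambda>0$, a matrix $\Sigma\succ0$ is *$\lambda$-admissible* if

1. $\|f(x)-f(x')\|_\Sigma\le\eta(x,x')$ whenever $x\sim x'$ and $\eta(x,x')\le1$, and
2. $\mathcal P_\Sigma\big(f(\mathcal N_b(x)),\sqrt b\big)\le e^{\lambda b}$ for all $x\in\mathcal X$ and $b\ge1$.

The *entropic sensitivity* $\Delta_\lambda f$ is the infimum of $\sigma_q(\Sigma)$ over $\lambda$-admissible matrices.

Condition 1 is the usual calibration of Gaussian noise. For a large budget $b$, that calibration would put all of $f(\mathcal N_b(x))$ in one ball of radius about $\sqrt b$. Condition 2 allows exponentially many balls.

### 2.1 Gaussian Mechanism with Decoys

For each record $x$ and integer $j\ge1$, fix a maximal $\sqrt j$-separated subset $T_j(x)$ of $f(\mathcal N_j(x))$ in the norm $\|\cdot\|_\Sigma$.

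> **Algorithm 1** (Gaussian Mechanism with Decoys)
>
> **Input:** a database $\mathcal D=(x_1,\dots,x_n)$, a $\lambda$-admissible matrix $\Sigma$, and $\delta$.
> 1. Set $s=f(\mathcal D)$.
> 2. With probability $\delta^2$, insert a decoy as follows. Draw $i\in[n]$ uniformly, draw $j\ge1$ with probability $1/(j(j+1))$, and draw $y\in T_j(x_i)$ uniformly. Replace $s$ by $s-f(x_i)+y$.
>
> **Output:** a sample from $N(s,\,16\log(1/\delta)\,\Sigma)$.

**Theorem 2.4** (Guarantees of Algorithm 1). *Let $\lambda_-=1/(150\log(1/\delta))$. Under Assumption 2.2, Algorithm 1 has error at most*
$$C\sqrt{\log(2K)\log(1/\delta)}\;\sigma_q(\Sigma)+2\delta.$$
*It satisfies (1) for every pair with $\eta\le1$. For every other pair it satisfies (1) with $\eta$ multiplied by $\max\{1,\lambda/\lambda_-\}$. In particular, it is $(\epsilon,\delta)$-CorrDP if $\lambda\le\lambda_-$.*

The proof is in Appendix A.1. A large budget pays for the small probability that the decoy lands near the neighboring record, and the Gaussian noise hides the remaining difference.

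## 3 Optimal CorrDP query release

### 3.1 Lower Bound

Our main result says that every accurate mechanism yields a small admissible matrix.

**Theorem 3.1** (Lower Bound for Every Query). *Under Assumption 2.2, suppose that some $(\epsilon,\delta)$-CorrDP mechanism has error $R$. Then, with $\lambda_+=C\log^5n$, there is a $\lambda_+$-admissible matrix $\Sigma$ such that*
$$\sigma_q(\Sigma)\le C\log^5n\,(R+1/n).$$

Theorems 2.4 and 3.1 together give the characterization.

**Corollary 3.2** (Optimal Error). *Under Assumption 2.2,*
$$\frac{c\,\Delta_{\lambda_+}f}{\log^5n}-\frac1n\;\le\;\mathrm{opt}(f)\;\le\;C\sqrt{\log(2K)\log(1/\delta)}\;\Delta_{\lambda_-}f+\frac2n.$$
*Moreover, Algorithm 1 can achieve error $\tilde O(\mathrm{opt}(f)+1/n)$ while meeting every budget $\eta\le1$ exactly, and every larger budget within a factor $O(\log^6(1/\delta))$.*

Since $f$ is a sum, the additive terms correspond to $O(1/n^2)$ for an average.

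Appendix A.3 proves Theorem 3.1. Condition 1 of Definition 2.3 follows from a two-point argument. For Condition 2, we run the given mechanism on all dyadic blocks of a random database. The errors on the blocks that partition the complement of one record add up to a noise vector independent of that record. By a minimax argument, we obtain one additive noise of size $\tilde O(R+1/n)$ that reveals $\tilde O(b)$ nats on the relevant subsets of every $\mathcal N_b(x)$. It remains to understand what such a noise can hide.

### 3.2 Shifts Hidden by Arbitrary Noise

We write $I(\cdot\,;\cdot)$ for mutual information and $I_K$ for the identity matrix.

**Theorem 3.3** (Covering the Hidden Shifts). *There is an absolute constant $C_1$ with the following property. Let $L\ge\max\{4,\log_2K\}$ be an integer, let $\kappa\ge1$, and put $N=\lceil\exp(C_1L^3\kappa)\rceil$. Let $Z$ be any random vector in $\mathbb R^K$ with $\mathrm{Cov}(Z)\preceq I_K$, and let $A\subset\mathbb R^K$ be finite. Suppose that*
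$$I(U;U+Z)\le\kappa$$
*whenever $U$ is independent of $Z$ and uniform on $N$ points of $A$. Then $A$ can be covered by $\exp(CL^4\kappa)$ Euclidean balls of radius $CL^4\sqrt\kappa$.*

For Gaussian $Z$, this follows from nearest-point decoding and a union bound. With only a covariance bound, Chebyshev's inequality handles polynomially many competitors, and we need exponentially many.

The proof, given in Appendix A.2, uses sums of shifts. By Sudakov minoration, a well-separated random shift can be coupled to correlate strongly with a Gaussian vector $G$. We show that this remains possible after conditioning $G$ on a moderate amount of information. Hence many *independent* shifts can be coupled, one after another, to correlate with the same $G$. On the other hand, observing their sum through $Z$ estimates the sum well while revealing little about $G$. This bounds the correlation from above, and the two bounds limit the separation.

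**Remark 3.4.** Suppose the channel $u\mapsto u+Z$ on $A$ has capacity at most $\kappa$. Conditioning on the ball that contains the input shows that the Gaussian channel $u\mapsto u+N(0,L^4I_K)$ on $A$ has capacity $O(L^4\kappa)$. In this sense, Gaussian noise is nearly the worst noise for every input alphabet.

**Remark 3.5.** A logarithmic loss in Theorem 3.3 is necessary. Let the coordinates of $Z$ be independent, with mass proportional to $e^{-\kappa|j|}$ at $aj$ for $j\in\mathbb Z$. Unit variance corresponds to $a=\Theta(e^{\kappa/2})$. Each of the $K$ shifts $ae_k$ changes probabilities by a factor of at most $e^\kappa$, so the capacity is at most $\kappa$. When $\kappa$ is a sufficiently large multiple of $\log\log K$, these shifts are farther apart than any given power of $\log K$. Thus, with a polylogarithmic radius, the factor $L^4$ in the exponent cannot be replaced by $o(\log K/\log\log K)$.

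## 4 Dependence on the TV distance

We now specialize to Definitions 2.1 and 2.5 of Wang et al. (2026). The domain is $\mathcal X=\mathcal X^{\mathcal S}\times\mathcal X^{\mathcal U}$, and it carries a distribution of full support. Two records are related if they differ only in the sensitive features $\mathcal S$ or only in the insensitive features $\mathcal U$. Their distance is
$$d(x,x')=\max_{\mathcal I\subseteq\mathcal S\cup\mathcal U}TV\big(\mathbb P_{X^{\mathcal S}\mid x^{\mathcal I}},\mathbb P_{X^{\mathcal S}\mid (x')^{\mathcal I}}\big).$$
This distance equals one for sensitive changes and satisfies the triangle inequality.

Let $\tau$ be its largest value over insensitive changes. We consider weak correlation, $0<\tau<\epsilon$, and put $b_0=\epsilon/\tau$. Let $\bar\Delta_\lambda f$ be the infimum of $\sigma_q(\Sigma)$ subject to
$$\|f(x)-f(x')\|_\Sigma\le\epsilon\ \text{ for all sensitive changes},\qquad \mathcal P_\Sigma\big(f(\mathcal X),\sqrt{b_0}\big)\le e^{\lambda b_0}. \tag{2}$$

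**Proposition 4.1** (Only the Largest Distance Matters). *We have $\Delta_\lambda f\le\bar\Delta_\lambda f$ for all $\lambda>0$, and $\bar\Delta_{3\lambda}f\le5\Delta_\lambda f$ for all $\lambda\ge1$.*

Hence Corollary 3.2 holds with $\bar\Delta$ in place of $\Delta$, after a change of constants. The quantity $\bar\Delta$ depends on the distribution only through $\tau$. Within the precision of that corollary, knowing that most pairs have much smaller distances does not help.

**Corollary 4.2** (Features in an $\ell_p$ Ball). *Fix $p\in[1,\infty]$ and let $m_u=|\mathcal U|$. Let $\mathcal X^{\mathcal U}$ be a finite subset of the unit $\ell_p$ ball that contains, for every $1\le s\le m_u$, all vectors with $s$ entries in $\{\pm s^{-1/p}\}$ and the other entries zero. Let $f(x)=x^{\mathcal U}$ and $q=\infty$. Under Assumption 2.2, if $1<\epsilon/\tau\le m_u/(C\log^{10}n)$, then*
$$\mathrm{opt}(f)=\begin{cases}\tilde\Theta\big((\tau/\epsilon)^{1/p}\big),&1\le p\le2,\\[2pt] \tilde\Theta\big(m_u^{1/2-1/p}\sqrt{\tau/\epsilon}\big),&2\le p\le\infty.\end{cases}$$

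Both proofs are in Appendix A.4.

For comparison, suppose that each insensitive feature on its own has TV distance $\Theta(\tau)$. The CorrDP Laplace mechanism then has error $\tilde\Theta(\min\{m_u\tau,m_u^{1-1/p}\}/\epsilon)$. For $p=2$, $\epsilon=1$ and $\tau=m_u^{-1/2}$, this is about $m_u^{1/2}$, while the optimum is about $m_u^{-1/4}$.

For $1<p<2$, the optimum also beats both classical mechanisms calibrated to the budget $\epsilon/\tau$. Laplace noise scaled to the $\ell_1$-sensitivity gives about $m_u^{1-1/p}\tau/\epsilon$, and Gaussian noise scaled to the $\ell_2$-sensitivity gives about $\sqrt{\tau/\epsilon}$. For $p=3/2$ and $\tau/\epsilon=m_u^{-2/3}$, both are about $m_u^{-1/3}$, while the optimum is about $m_u^{-4/9}$.

## 5 Discussion

We characterized how much weak correlation can improve the release of linear queries under CorrDP. A budget $b$ allows the Gaussian noise to shrink by a factor $\sqrt b$, and it allows the location of a record among $e^b$ cells to go unmasked. Up to polylogarithmic factors, no mechanism gains more.

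The result also illustrates how weak a large budget is. Algorithm 1 is within TV distance $\delta^2$ of a plain Gaussian mechanism that may distinguish two neighboring records almost perfectly. When $\epsilon/d$ far exceeds $\log(1/\delta)$, CorrDP limits the amount of information released about a record, but it permits such distinctions.

Several questions remain. First, the gap between $\lambda_-$ and $\lambda_+$ is harmless when the sensitivity varies polynomially with $\lambda$, as in Corollary 4.2. It can matter when the sensitivity drops sharply, as it does for histograms with budgets of order $\log K$. Second, we do not know how to find a nearly optimal admissible matrix efficiently. Third, our upper bound needs $\delta>0$, and our lower bound needs $n=\Omega(K/\epsilon)$. Pure CorrDP and smaller databases call for different quantities.

## A Omitted Proofs

Unmarked norms are Euclidean, and $G$ is a standard Gaussian vector of the appropriate dimension. We use the following standard facts.

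- The function $\sigma_q^2$ is convex and subadditive. By Jensen's inequality, $\sigma_q^2(\mathrm{Cov}\,Y)\le\mathbb E\|Y\|_q^2$.
- For independent $X_1,\dots,X_k$ and any $Y$, the chain rule gives
$$\sum_iI(X_i;Y)\le I(X_1,\dots,X_k;Y)\le\sum_iI(X_i;Y\mid X_{-i}). \tag{3}$$
- Every random vector $X$ can be coupled with $G$ so that $\mathbb E\|X-G\|^2\le2\,\mathrm{KL}(X\|G)$ (Talagrand, 1996). Applied to the conditional laws of $G$ given any $W$, this yields $\mathbb E\|\mathbb E[G\mid W]\|^2\le2I(G;W)$. By Cauchy–Schwarz, for any function $\phi$,
$$\mathbb E\langle\phi(W),G\rangle\le\sqrt{2I(G;W)\;\mathbb E\|\phi(W)\|^2}. \tag{4}$$

### A.1 Proof of Theorem 2.4

*Error.* If $Y\sim N(0,\Sigma)$, then $\|Y\|_q\le\sigma_q(\Sigma)\max_k|Y_k|/\sqrt{\Sigma_{kk}}$. This maximum has second moment $O(\log(2K))$. The decoy moves the output by at most $2$ and occurs with probability $\delta^2$. The error bound follows from the triangle inequality.

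*Privacy.* Put $\ell=\log(1/\delta)\ge1$ and $\Gamma_s=N(s,16\ell\Sigma)$. The log-likelihood ratio of $\Gamma_s$ to $\Gamma_{s'}$ has law $N(\mu^2/2,\mu^2)$ under $\Gamma_s$, where $\mu=\|s-s'\|_\Sigma/(4\sqrt\ell)$. Since $2\log(2/\delta)\le4\ell$, the Gaussian tail bound gives
$$\Gamma_s(E)\le e^{a/2+a^2/32}\,\Gamma_{s'}(E)+\delta/2\qquad\text{if }\|s-s'\|_\Sigma\le a. \tag{5}$$
Let $\mathcal D'$ arise from $\mathcal D$ by a change $x\to x'$ with finite budget $\eta$. Write $\mathcal M$ for Algorithm 1. Since $\delta^2\le\delta/2$,
$$\mathbb P(\mathcal M(\mathcal D)\in E)\le(1-\delta^2)\Gamma_{f(\mathcal D)}(E)+\delta/2. \tag{6}$$

If $\eta\le1$, then $\|f(x)-f(x')\|_\Sigma\le\eta$ by Condition 1. If $\eta>1$ and $e^{\lambda\eta}<2$, then $\|f(x)-f(x')\|_\Sigma\le\sqrt\eta$ by Condition 2. In both cases the exponent in (5) is at most $\eta$. Then (1) follows from (5), (6) and the bound $\mathbb P(\mathcal M(\mathcal D')\in E)\ge(1-\delta^2)\Gamma_{f(\mathcal D')}(E)$.

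Now let $\eta>1$ and $\lambda\eta\ge\log2$. Put $j=\lceil\eta\rceil\le2\eta$. Since $x\in\mathcal N_j(x')$, maximality gives $y\in T_j(x')$ with $\|f(x)-y\|_\Sigma\le\sqrt{2\eta}$. For $s=f(\mathcal D)$ and $s'=f(\mathcal D')-f(x')+y$, the exponent in (5) is at most $0.8\eta$. Also,
$$\mathbb P(\mathcal M(\mathcal D')\in E)\ge\frac{\delta^2e^{-\lambda j}}{n\,j(j+1)}\,\Gamma_{s'}(E).$$
We have $\log(n/\delta^2)\le3\ell$ and $\log(j(j+1))\le\log(6\eta^2)\le0.1\eta+6$. Hence (1) holds with exponent
$$0.9\eta+9\ell+2\lambda\eta\le0.9\eta+15\ell\lambda\eta=\eta\,(0.9+0.1\lambda/\lambda_-).\qquad\blacksquare$$

### A.2 Proof of Theorem 3.3

#### A.2.1 Helper Lemmas

For a square-integrable $X$ and a finitely supported $V$, let $w(X,V)$ be the maximum of $\mathbb E\langle X,V\rangle$ over all couplings of their laws.

The first lemma is Sudakov's minoration with a prescribed marginal. It is not new, and related estimation arguments appear in arXiv:2612.31552. We include a short proof.

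**Lemma A.1** (Sudakov Minoration). *Let $U$ be uniform on $N\ge16$ points that lie in a ball of radius $r$ and are $(r/2)$-separated. Then $w(G,U)\ge r\sqrt{\log N}/23$.*

*Proof.* Let $Y=\beta U+G$, with $G$ independent of $U$ and $\beta^2r^2=\frac12\log N$. Then $I(U;Y)\le\beta^2r^2/2=\frac14\log N$. Draw $U'$ afresh from the conditional law of $U$ given $Y$. It has the law of $U$, and Fano's inequality gives $\mathbb P(U'\ne U)\ge1/2$.

The map $y\mapsto\mathbb E[U\mid Y=y]$ has Jacobian $\beta\,\mathrm{Cov}(U\mid Y=y)$. Gaussian integration by parts therefore gives
$$\mathbb E\langle U',G\rangle=\mathbb E\langle\mathbb E[U\mid Y],G\rangle=\beta\,\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(U\mid Y)=\frac\beta2\,\mathbb E\|U-U'\|^2\ge\frac{\beta r^2}{16}.\qquad\blacksquare$$

In the next two lemmas, $L$ is as in Theorem 3.3, and $V$ is a finitely supported random vector in $\mathbb R^u$, where $u\le K$. We assume that $V$ and $-V$ have the same law, that $V$ has entropy at most $H$ for some $H\ge1$, and that $\mathrm{Cov}(V)\preceq\alpha I_u$ for some $\alpha>0$.

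**Lemma A.2** (Stability of Gaussian Correlation). *If $\mathrm{KL}(X\|G)=\omega<\infty$, then*
$$w(G,V)\le2L\,w(X,V)+4\sqrt{\alpha H\omega}.$$

*Proof.* For $F:\mathbb R^u\to\mathbb R^u$, let $\|F\|_{L^2}^2=\mathbb E\|F(G)\|^2$. Let $|F|_V$ be the supremum of $\mathbb E\langle F(G),V\rangle$ over couplings of $G$ and $V$. Since $V$ is symmetric, this is a seminorm. It satisfies
$$|\mathrm{id}|_V=w(G,V),\qquad |F|_V\le\sqrt{K\alpha}\,\|F\|_{L^2}.$$

Couple $X$ and $G$ by Talagrand's inequality, and put $T(g)=\mathbb E[X\mid G=g]$. Then $\|T-\mathrm{id}\|_{L^2}^2\le2\omega$. For $|\rho|\le1$, let $P_\rho F(g)=\mathbb EF(\rho g+\sqrt{1-\rho^2}G')$, where $G'$ is an independent standard Gaussian. We claim that
$$|P_\rho T|_V\le w(X,V). \tag{7}$$
Indeed, take any coupling of $G$ and $V$. Draw $X$ from its conditional law in Talagrand's coupling, at the Gaussian point $\rho G+\sqrt{1-\rho^2}G'$. This produces a coupling of $X$ and $V$ with $\mathbb E\langle X,V\rangle=\mathbb E\langle P_\rho T(G),V\rangle$.

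We now follow Pisier's argument for extracting the linear part of $T$. Bernstein's inequality gives $|p'(0)|\le2L\max_{[-1/2,1/2]}|p|$ for polynomials $p$ of degree at most $L$. By finite-dimensional duality, there are finitely many $a_i\in\mathbb R$ and $\rho_i\in[-1/2,1/2]$ with
$$\sum_i|a_i|\le2L,\qquad\sum_ia_i\rho_i^j=\mathbf 1\{j=1\}\quad\text{for }0\le j\le L.$$
For $j>L$, we have $|\sum_ia_i\rho_i^j|\le L2^{-L}\le2^{-L/2}\le K^{-1/2}$.

The operator $P_\rho$ multiplies the Hermite component of degree $j$ by $\rho^j$. Hence
$$\sum_ia_iP_{\rho_i}T=\mathrm{id}+B+F,$$
where the linear map $B$ is the degree-one component of $T-\mathrm{id}$, and $\|F\|_{L^2}^2\le2\omega/K$. The Frobenius norm of $B$ is at most $\sqrt{2\omega}$.

By (4), every coupling of $G$ and $V$ satisfies
$$\mathbb E\langle BG,V\rangle=\mathbb E\langle G,B^\top V\rangle\le\sqrt{2H\cdot2\alpha\omega}.$$
Thus $|B|_V\le2\sqrt{\alpha H\omega}$. Also $|F|_V\le\sqrt{2\alpha\omega}$. The triangle inequality and (7) finish the proof. $\blacksquare$

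**Lemma A.3** (Hidden Shifts Have Small Gaussian Correlation). *Let $Z$ be centered and independent of $V$, with $\mathrm{Cov}(Z)\preceq2I_u$ and $I(V;V+Z)\le2\kappa$. Then*
$$w(G,V)\le4L\sqrt{\kappa\,u\alpha}+8\sqrt L\,H^{3/4}(u\alpha)^{1/4}.$$

*Proof.* Fix an integer $k\ge1$. We construct $V_1,\dots,V_k$ jointly with $G$. For each of the finitely many values of $V_{<j}$, draw $V_j$ using an optimal coupling between the conditional law of $G$ and the law of $V$. The conditional law of $V_j$ given $V_{<j}$ is then always that of $V$. So $V_1,\dots,V_k$ are independent copies of $V$.

The conditional law of $G$ given $V_{<j}$ has expected KL divergence $I(G;V_{<j})\le(k-1)H$ from the standard Gaussian. Put $S=\sum_jV_j$. Lemma A.2 and Jensen's inequality give
$$\mathbb E\langle S,G\rangle\ge\frac k{2L}\Big(w(G,V)-4H\sqrt{\alpha(k-1)}\Big). \tag{8}$$

Take $Z$ independent of $(G,V_1,\dots,V_k)$. Put $Y=S+Z$ and $\hat S=\mathbb E[S\mid Y]$. Data processing and (3) give
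$$I(G;Y)\le I(V_1,\dots,V_k;Y)\le k\,I(V;V+Z)\le2k\kappa.$$
Moreover, $\mathbb E\|\hat S\|^2\le\mathbb E\|S\|^2\le ku\alpha$. By (4),
$$\mathbb E\langle\hat S,G\rangle\le2k\sqrt{\kappa u\alpha}.$$

The residual $S-\hat S$ is a function of $(V_1,\dots,V_k,Z)$, whose mutual information with $G$ is at most $kH$. Also $\mathbb E\|S-\hat S\|^2\le\mathbb E\|S-Y\|^2\le2u$. By (4) again,
$$\mathbb E\langle S-\hat S,G\rangle\le2\sqrt{kHu}.$$

Adding these two bounds and comparing with (8), we obtain
$$w(G,V)\le4L\sqrt{\kappa u\alpha}+4H\sqrt{\alpha(k-1)}+4L\sqrt{Hu/k}.$$
For $k=\lceil L\sqrt{u/(\alpha H)}\rceil$, each of the last two terms is at most $4\sqrt LH^{3/4}(u\alpha)^{1/4}$. $\blacksquare$

#### A.2.2 Proving Theorem 3.3

Take $C_1=368^2$.

*Step 1: one scale.* Suppose that $N$ points of $A$ lie in a ball of radius $r$ and are $(r/2)$-separated. We show that $r\le CL^4\sqrt\kappa$.

Let $U$ be uniform on these points, and let $V=\zeta(U-\mathbb EU)$ for an independent fair sign $\zeta$. Let $\tilde Z=Z-Z'$, where $Z'$ is an independent copy of $Z$. Then $V$ has entropy at most $H=2\log N$, and $\mathrm{tr}\,\mathrm{Cov}(V)\le r^2$. Since $\tilde Z$ is symmetric, conditioning on $\zeta$ gives
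$$I(V;V+\tilde Z)\le\log2+I(U;U+\tilde Z)\le2\kappa.$$
Given a coupling of $G$ and $U$, the pair $(\zeta G,V)$ has the same expected inner product. So $w(G,V)\ge w(G,U)$.

Let $\alpha_1\ge\dots\ge\alpha_K$ be the eigenvalues of $\mathrm{Cov}(V)$. For $0\le t\le\log_2K$, let $\Pi_t$ project onto the eigenvectors with indices in $[2^t,2^{t+1})$, and put $m_t=2^t\alpha_{2^t}$. There are at most $2L$ blocks. We have $m_0=\alpha_1$ and $m_t\le2\sum_{2^{t-1}<i\le2^t}\alpha_i$ for $t\ge1$, so $\sum_tm_t\le2r^2$.

By data processing, $I(\Pi_tV;\Pi_tV+\Pi_t\tilde Z)\le2\kappa$. We apply Lemma A.3 in the range of each $\Pi_t$; blocks with $m_t=0$ contribute nothing. Summing and using Hölder's inequality,
$$w(G,V)\le\sum_t\Big(4L\sqrt{\kappa m_t}+8\sqrt LH^{3/4}m_t^{1/4}\Big)\le8L^{3/2}r\sqrt\kappa+16L^{5/4}H^{3/4}\sqrt r.$$
The left side is at least $r\sqrt{\log N}/23$ by Lemma A.1. By the choice of $C_1$, the first term on the right is at most half of this. Rearranging gives $r\le CL^{5/2}\sqrt{\log N}$. Hence $r\le r_0$, where $r_0=C'L^4\sqrt\kappa$ for an absolute constant $C'\ge1$.

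*Step 2: the largest scale.* Suppose that $N$ points of $A$ are $4\sqrt K$-separated, and let $U$ be uniform on them. The point nearest to $U+Z-\mathbb EZ$ is $U$ unless $\|Z-\mathbb EZ\|>2\sqrt K$, which has probability at most $1/4$. Fano's inequality gives $I(U;U+Z)\ge\frac34\log N-\log2>\kappa$, a contradiction. Taking a maximal separated set, we see that fewer than $N$ balls of radius $4\sqrt K$ cover $A$.

*Step 3: iteration.* By Step 1, the part of $A$ in any ball of radius $r>r_0$ is covered by fewer than $N$ balls of radius $r/2$. At most $L$ halvings bring the radius from $4\sqrt K$ to at most $r_0$. The total number of balls is at most $N^{L+1}\le\exp(CL^4\kappa)$. $\blacksquare$

### A.3 Proof of Theorem 3.1

Throughout, $\mathcal M$ is an $(\epsilon,\delta)$-CorrDP mechanism with finite error $R$, and $L=\lceil\log_2n\rceil$.

#### A.3.1 Helper Lemmas

The first lemma is a version, for unequal budgets, of the small-budget theorem of Nikolov et al. (2013).

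**Lemma A.4** (Small Budgets). *There is $\Sigma_1\succeq0$ with $\sigma_q^2(\Sigma_1)\le CLR^2$ such that $vv^\top\preceq\eta^2\Sigma_1$ whenever $v=f(x')-f(x)$ for a pair with budget $\eta\le1$.*

*Proof.* For each such pair, let $g=\lfloor1/\eta\rfloor\in[1/(2\eta),1/\epsilon]$. Let $\mathcal W$ be the set of the vectors $gv$. Let $\mathcal F$ be the closed convex set of matrices $\Sigma\succeq0$ with $\Sigma\succeq zz^\top$ for all $z\in\mathcal W$.

Fix a vector $a$ with positive entries in the unit ball dual to $\ell_{q/2}$, and put $Q=\mathrm{diag}(\sqrt{a_k})$. Then $\|Qy\|\le\|y\|_q$ for all $y$. Choose $z_1,z_2,\ldots\in\mathcal W$ greedily, so that $Qz_j$ has the largest distance $l_j$ from the span of its predecessors. Stop when they span $Q\mathcal W$, and let $e_1,e_2,\dots$ be their Gram–Schmidt basis. The $l_j$ are nonincreasing, and
$$\sum_{i\ge j}\langle Qz,e_i\rangle^2\le l_j^2\qquad\text{for all }z\in\mathcal W. \tag{9}$$

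Let $z_j$ come from the pair $x_j\sim x_j'$ and the multiplicity $g_j$. Form a database with one group for each $j$. An independent fair bit decides whether the group consists of $g_j$ copies of $x_j$ or of $x_j'$. This uses at most $K/\epsilon$ entries, and we fix the others.

Condition on all bits except the $j$-th. By group privacy, the two remaining databases satisfy (1) with factor $e$ and additive term $eg_j\delta\le1/2$. Their values of $\langle Qf(\mathcal D),e_j\rangle$ differ by $l_j$. Put $Y_j=\langle Q(\mathcal M(\mathcal D)-f(\mathcal D)),e_j\rangle$, and let $p_0,p_1$ be the probabilities of $|Y_j|\ge l_j/2$ under the two databases. The two sets of outputs with $|Y_j|<l_j/2$ are disjoint, so $1-p_0\le ep_1+1/2$. It follows that $\mathbb EY_j^2\ge l_j^2/(16e)$. Summing over $j$ gives $\sum_jl_j^2\le16eR^2$.

Let $i^*$ be the largest power of two not exceeding $i$, and put $B=L\sum_il_{i^*}^2e_ie_i^\top$. The index $i^*$ takes at most $L$ values, so (9) gives $\sum_i\langle Qz,e_i\rangle^2/(Ll_{i^*}^2)\le1$ for all $z\in\mathcal W$. Therefore $\Sigma=Q^{-1}BQ^{-1}$ lies in $\mathcal F$, and
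$$\sum_ka_k\Sigma_{kk}=\mathrm{tr}\,B\le2L\sum_jl_j^2\le32eLR^2.$$
If $a$ has zero entries, averaging it with a positive vector in the same ball loses only a factor of two. By the minimax theorem,
$$\min_{\Sigma\in\mathcal F}\sigma_q^2(\Sigma)=\max_{a\ge0}\inf_{\Sigma\in\mathcal F}\sum_ka_k\Sigma_{kk}\le64eLR^2,$$
where $a$ ranges over the dual ball. Take $\Sigma_1$ to be four times a minimizer. $\blacksquare$

For a nonempty $A\subseteq\mathcal X$, let $\iota(A)$ be the largest value of $I(X;\mathcal M(\mathcal D))$ when one entry $X$ of $\mathcal D$ is uniform on $A$ and the other entries are fixed. Bounds of the following type go back to McGregor et al. (2010).

**Lemma A.5** (Information about One Record). *If $A\subseteq\mathcal N_b(x)$, then $\iota(A)\le b+\delta+\delta\log|A|$.*

*Proof.* Let $P_y$ be the output law when the entry equals $y$. By (1), the measure $\min\{P_y,e^bP_x\}$ has mass at least $1-\delta$ for each $y\in A$. So we can write $P_y=(1-\delta)P_y'+\delta P_y''$ with probability measures $P_y',P_y''$ and $(1-\delta)P_y'\le e^bP_x$.

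The choice of component is independent of $X$, so conditioning on it can only increase the information. The first component contributes at most
$$(1-\delta)\max_y\mathrm{KL}(P_y'\|P_x)\le(1-\delta)\Big(b+\log\frac1{1-\delta}\Big)\le b+\delta.$$
The second contributes at most $\delta\log|A|$. $\blacksquare$

Reductions to additive noise are known for sufficiently large databases (Bhaskara et al., 2012; Edmonds et al., 2020). The next lemma keeps only an information bound, but it works at the given sample size. It uses the dyadic decomposition familiar from continual counting (Dwork et al., 2010; Chan et al., 2011).

**Lemma A.6** (Reduction to Additive Noise). *There is a random vector $Z$ with $\sigma_q^2(\mathrm{Cov}\,Z)\le LR^2+n^{-2}$ such that, for every nonempty $A\subseteq\mathcal X$ and $X_A$ uniform on $A$ and independent of $Z$,*
$$I(X_A;f(X_A)+Z)\le L(\iota(A)+4).$$

*Proof.* The centered laws that satisfy the covariance bound form a convex set. On this set, the finitely many functions
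$$g_A(Z)=I(X_A;f(X_A)+Z)-L\iota(A)$$
are finite and convex in the law of $Z$. If no $Z$ made all of them less than $4L$, a separating hyperplane would give a distribution $\pi$ on the sets $A$ with $\sum_A\pi_Ag_A(Z)\ge4L$ for all $Z$. It therefore suffices to construct, for each $\pi$, one $Z$ with $\sum_A\pi_Ag_A(Z)\le3L$.

Let $h=\lfloor\log_2n\rfloor$ and $n'=2^h$. Draw independent pairs $(A_i,X_i)$ for $i\le n'$, with $A_i\sim\pi$ and $X_i$ uniform on $A_i$. Write $\mathbf A,\mathbf X$ for the two sequences. A *block* is a dyadic interval of $[n']$ of length less than $n'$. For $B\subseteq[n']$, put $S_B=\sum_{i\in B}f(X_i)$.

For each block $B$, run $\mathcal M$ with fresh randomness on $(X_i)_{i\in B}$ followed by copies of a fixed record $x_0$. Subtract $(n-|B|)f(x_0)$ from the output to get an estimate $\hat S_B$ of $S_B$. Also put $\hat S_*=S_{[n']}+n^{-3/2}G$ for an independent $G$. Let $\mathcal T$ be the collection of all these estimates.

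The estimates are conditionally independent given $(\mathbf A,\mathbf X)$, so their joint information about $\mathbf X$ is at most the sum of their individual informations. By (3),
$$I(\mathbf X;\hat S_B\mid\mathbf A)\le|B|\,\bar\iota,\qquad\text{where }\bar\iota=\sum_A\pi_A\iota(A).$$
Given $\mathbf A$, each coordinate of $S_{[n']}$ has variance at most $n$. Hence $I(\mathbf X;\hat S_*\mid\mathbf A)\le\frac K2\log(1+n^4)\le3Ln'$. Each index lies in $h$ blocks, so (3) gives
$$\frac1{n'}\sum_iI(X_i;\mathcal T\mid\mathbf A)\le\frac1{n'}I(\mathbf X;\mathcal T\mid\mathbf A)\le L\bar\iota+3L. \tag{10}$$

The set $[n']\setminus\{i\}$ is partitioned by a family $\mathcal B_i$ of $h$ blocks, one of each length. Define
$$Z_i=n^{-3/2}G+\sum_{B\in\mathcal B_i}(S_B-\hat S_B).$$
This vector is independent of $(A_i,X_i)$, and its law does not depend on $i$. Its summands are independent, so $\sigma_q^2(\mathrm{Cov}\,Z_i)\le hR^2+Kn^{-3}$. Finally,
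$$f(X_i)+Z_i=\hat S_*-\sum_{B\in\mathcal B_i}\hat S_B$$
is a function of $\mathcal T$. Since $\mathbf A_{-i}$ is independent of $(A_i,X_i)$,
$$I(X_i;f(X_i)+Z_i\mid A_i)\le I(X_i;\mathcal T,\mathbf A_{-i}\mid A_i)=I(X_i;\mathcal T\mid\mathbf A).$$
By (10), the law of $Z_1-\mathbb EZ_1$ has the required property. $\blacksquare$

#### A.3.2 Proving Theorem 3.1

Take $Z$ from Lemma A.6 and put $\Sigma_0=\mathrm{Cov}(Z)+n^{-3}I_K$. Then $\Sigma_0\succ0$ and $\sigma_q^2(\Sigma_0)\le LR^2+2n^{-2}$.

Fix $x\in\mathcal X$ and $b\ge1$. Put $\kappa=12Lb$, and let $N$ be as in Theorem 3.3. Any $N$ points of $f(\mathcal N_b(x))$ are the image of $N$ records in $\mathcal N_b(x)$. If $U$ is uniform on these points, Lemmas A.5 and A.6 give
$$I(U;U+Z)\le L(b+5+\delta\log N)\le6Lb+\frac{2C_1L^4}{n}\,\kappa\le\kappa.$$
The last step holds because $n\ge C_0$ and $C_0$ is large.

Apply Theorem 3.3 after the change of variables $\Sigma_0^{-1/2}$. For an absolute constant $C_2$, it covers $f(\mathcal N_b(x))$ by $\exp(C_2L^5b)$ balls of radius $C_2L^{9/2}\sqrt b$ in the norm $\|\cdot\|_{\Sigma_0}$.

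With $\Sigma_1$ from Lemma A.4, define
$$\Sigma=\Sigma_1+4C_2^2L^9\,\Sigma_0.$$
Condition 1 holds because $\Sigma\succeq\Sigma_1$. Each covering ball has diameter at most $\sqrt b$ in the norm $\|\cdot\|_\Sigma$, so it contains at most one point of a $\sqrt b$-separated set. Thus Condition 2 holds with $\lambda=C_2L^5$. Finally, $\sigma_q^2(\Sigma)\le CL^{10}(R^2+n^{-2})$. $\blacksquare$

### A.4 Proofs of Proposition 4.1 and Corollary 4.2

*Proof of Proposition 4.1.* Let $\Sigma$ satisfy (2). Only sensitive changes have budget below $b_0$, and $b_0>1$, so Condition 1 holds. For $1\le b<b_0$, any two records in $\mathcal N_b(x)$ differ by a sensitive change, so the packing number in Condition 2 is one. For $b\ge b_0$, Condition 2 follows from (2) by monotonicity. This proves the first inequality.

Conversely, let $\Sigma$ be $\lambda$-admissible with $\lambda\ge1$. Choose records $x_1,x_2$ with the same sensitive part and $d(x_1,x_2)=\tau$. By the triangle inequality, every record with this sensitive part has distance at least $\tau/2$ from $x_1$ or from $x_2$. It therefore lies in $\mathcal N_{2b_0}(x_1)\cup\mathcal N_{2b_0}(x_2)$.

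Every other record is one sensitive change away from such a record. Hence $f(\mathcal X)$ is covered by at most $2e^{2\lambda b_0}\le e^{3\lambda b_0}$ balls of radius $\sqrt{2b_0}+\epsilon\le\frac52\sqrt{b_0}$ in the norm $\|\cdot\|_\Sigma$. It follows that $25\Sigma$ satisfies (2) with $3\lambda$ in place of $\lambda$. $\blacksquare$

*Proof of Corollary 4.2.* Here $K=m_u$, and sensitive changes do not affect $f$.

*Upper bound.* For $1\le p\le2$ and $1\le k\le m_u$, the unit $\ell_p$ ball is covered by $2^{k-1}$ Euclidean balls of radius
$$r=C_p\big(\log(2m_u)/k\big)^{1/p-1/2},$$
where $C_p$ depends only on $p$ (Schütt, 1984). Take $k=\lceil\lambda_-b_0\rceil$. For $p\ge2$, use one ball of radius $r=m_u^{1/2-1/p}$. In both cases, $\Sigma=(4r^2/b_0)I_K$ satisfies (2) with $\lambda=\lambda_-$. Proposition 4.1 and Corollary 3.2 give the stated upper bounds.

*Lower bound.* Let $\Sigma$ satisfy (2) with $\lambda=3\lambda_+$, and put $\sigma=\sigma_\infty(\Sigma)$. Fix an integer $s$ with $8\lambda b_0\le s\le m_u$, and put $a=s^{-1/p}$. Let $V$ be uniform on $\{\pm a\}^s\times\{0\}^{m_u-s}$, and let $Y$ be $V$ plus independent $N(0,\Sigma)$ noise.

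By (2), at most $e^{\lambda b_0}$ balls of radius $\sqrt{b_0}$ in the norm $\|\cdot\|_\Sigma$ cover the support of $V$. Conditioning on a ball that contains $V$ gives
$$I(V;Y)\le\lambda b_0+b_0/2\le2\lambda b_0.$$
For each $i\le s$, Pinsker's inequality and Cauchy–Schwarz give
$$I(V_i;Y_i)\ge\frac12\,\mathbb E\big(\mathbb E[V_i/a\mid Y_i]\big)^2\ge\frac{a^2}{2(a^2+\sigma^2)}.$$
By (3), $a^2/(a^2+\sigma^2)\le4\lambda b_0/s\le1/2$. Rearranging,
$$\sigma\ge\frac{s^{1/2-1/p}}{\sqrt{8\lambda b_0}}.$$
Take $s=\lceil8\lambda b_0\rceil$ if $p\le2$, and $s=m_u$ if $p\ge2$. Proposition 4.1 and Corollary 3.2 then bound $\mathrm{opt}(f)$ from below by $c/\log^{10}n$ times the stated rate, minus $1/n$. That rate is at least $1/b_0\ge C\log^{10}n/m_u$, and $n\ge m_u$, so the term $1/n$ is absorbed. $\blacksquare$
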